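\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\pD}{\pi_{\mathsf{D}}}
\newcommand{\eSN}{\varepsilon_{\mathrm{SN}}}
\newcommand{\eAL}{\widetilde{\varepsilon}_{\mathrm{AL}}}
\newcommand{\YEM}{Y^{\mathrm{EM}}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\POU}{\mathsf{P}_{\mathrm{OU}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of Wasserstein Convergence for\\
Score-based Generative Models under Semiconvexity}
\author{Claude}
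\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Score-based Generative Models (SGMs) produce samples by running a learned
approximation of a time-reversed diffusion. Bruno and Sabanis gave a Wasserstein-2 error bound
for such models when the data potential is semiconvex, strongly convex at large distances, and
possibly non-differentiable. Their proof imports a theorem on the propagation of weak
convexity, which rests on stochastic control and reflection coupling. We give a short proof that
uses the Pr\'ekopa--Leindler inequality instead. It yields a dimension-free variance bound for the
data given a noisy observation, and the rest is Gr\"onwall's lemma. We obtain the same
inequality under the same hypotheses, with explicit constants and $O(\sqrt d)$ dependence on the
dimension. Two of our four constants are no larger than the published ones. The other two
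differ, and we show by example that their published values are incorrect. A further short
argument gives the higher-order version of the bound without its additional hypotheses, and with
$O(\sqrt d)$ in place of $O(d)$.
\end{abstract}

\section{Introduction}

A score-based generative model \cite{Song} adds Gaussian noise to data, learns the gradient of
the log-density of the noisy data, and uses it to simulate the noising process backwards. The
law of the output differs from the data distribution $\pD$ for four reasons: the simulation is
stopped early, it starts from a Gaussian law, the learned score is inexact, and time is discrete.

Bruno and Sabanis \cite[Theorem 19]{BS} bound these four errors in Wasserstein-2 distance for
$\pD=e^{-U}\rmd x$, where $U$ is $K$-semiconvex and is $\mu$-strongly convex between points at
distance at least $R$. The difficult step is a one-sided Lipschitz estimate for the score that does
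not depend on the dimension. They convert their hypothesis into a hyperbolic-tangent convexity
profile and then quote \cite[Lemma 5.9]{CLP}, which propagates that profile along the noising
process. Behind that lemma lies Conforti's analysis of Hamilton--Jacobi--Bellman equations by
reflection coupling \cite{Conforti}. This raises a question:
\begin{center}
\textit{Does the convergence bound follow directly from classical convexity inequalities?}
\end{center}

It does. The hypothesis implies that $U$ is strongly convex at midpoints, up to an additive
constant. The conditional law of the data given a noisy observation inherits this property. The
Pr\'ekopa--Leindler inequality then bounds its covariance, and this covariance determines the
Jacobian of the score. After the first step only values of $U$ are used, so no smoothing is needed.
A single pathwise differential inequality controls the initialization and score errors together,
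and a discrete Gr\"onwall inequality controls the discretization error.

One qualification is necessary. The theorem in \cite{BS} asserts an inequality with four constants
$C_1,\dots,C_4$, whose values are listed in a table. With the listed values of $C_2$ and $C_3$ the
inequality is false (Section~\ref{sec:examples}). We prove it with corrected values of these two
constants, and with values of $C_1$ and $C_4$ that do not exceed the listed ones. We also prove the
higher-order bound \cite[Theorem 21]{BS} under weaker hypotheses. The main theorem is proved in
Appendices~\ref{app:score}, \ref{app:convex} and~\ref{app:main}; the later appendices are not
needed for that proof.

\textit{Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product, and $\preceq$ for the order on symmetric matrices. A random vector $\xi$ has law
$\Law(\xi)$ and norm $\|\xi\|=(\E|\xi|^2)^{1/2}$. The distance $W_2(\nu,\nu')$ is the infimum of
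$\|\xi-\xi'\|$ over all couplings $\xi\sim\nu$, $\xi'\sim\nu'$. We set $x_+=\max\{x,0\}$ and
$1/0=\infty$.

\section{Technical Background for the OU-based Sampler}

The forward process is the Ornstein--Uhlenbeck (OU) diffusion
$\rmd X_t=-X_t\,\rmd t+\sqrt2\,\rmd B_t$ with $X_0\sim\pD$. If $Z_0\sim\mathcal N(0,I_d)$ is
independent of $X_0$, then
\begin{equation}\label{eq:OU}
\Law(X_t)=\Law(m_tX_0+\sigma_tZ_0),\qquad m_t=e^{-t},\quad \sigma_t^2=1-e^{-2t}.
\end{equation}
Let $p_t$ be the density of $X_t$. Fix $\epsilon\in(0,1)$ and $T>\epsilon$, and put
$\tau=T-\epsilon$. By the time-reversal theorem \cite{HP}, $(X_{T-t})_{t\in[0,\tau]}$ is a weak
solution of
\begin{equation}\label{eq:Y}
\rmd Y_t=\big(Y_t+2\nabla\log p_{T-t}(Y_t)\big)\,\rmd t+\sqrt2\,\rmd\bar B_t,
\qquad Y_0\sim\Law(X_T).
\end{equation}

The score is approximated by $s(t,\hat\theta,x)$, where $s:[0,T]\times\R^q\times\R^d\to\R^d$. The
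parameter $\hat\theta$ is the random output of training, and is independent of the noise
$(Z_0,\bar B)$ used for sampling. With $b(t,x)=x+2s(T-t,\hat\theta,x)$, the learned process is
\begin{equation}\label{eq:Z}
\rmd Z_t=b(t,Z_t)\,\rmd t+\sqrt2\,\rmd\bar B_t,\qquad Z_0\sim\mathcal N(0,I_d).
\end{equation}
It is called $Y^{\mathrm{aux}}$ in \cite{BS}. The sampler is its Euler--Maruyama scheme with step
$\gamma\in(0,1)$ and grid $t_j=j\gamma$:
\begin{equation}\label{eq:EM}
\YEM_{j+1}=\YEM_j+\gamma\, b(t_j,\YEM_j)+\sqrt2\,(\bar B_{t_{j+1}}-\bar B_{t_j}),
\qquad \YEM_0=Z_0 .
\end{equation}
As in \cite{BS}, the last index $J$ satisfies $t_J=\tau$. If $\gamma$ does not divide $\tau$, one
shortens the last step, and the same proofs apply.

\section{Wasserstein Convergence Analysis}

\subsection{Assumptions}

The following are Assumptions 1, 2, 3.a and 4 of \cite{BS}.

\begin{assumption}\label{as:opt}
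For a minimizer $\theta^*$ of the score-matching objective and some $\eAL>0$, we have
$\E|\hat\theta-\theta^*|^2<\eAL$.
\end{assumption}

We use only the consequence $\|\hat\theta\|\le\Theta:=(2\eAL+2|\theta^*|^2)^{1/2}$. For the next
assumption, recall that $h(x)$ is a Fr\'echet subgradient of $U$ at $x$ if
$U(y)\ge U(x)+\langle h(x),y-x\rangle-o(|y-x|)$ as $y\to x$.

\begin{assumption}\label{as:data}
The law $\pD=e^{-U}\rmd x$ has a finite second moment. The potential $U:\R^d\to\R$ is continuous
and has a Fr\'echet subgradient $h(x)$ at each $x$. For some $K,R\ge0$ and $\mu>0$,
\[
\langle h(x)-h(\bar x),x-\bar x\rangle\ge
\begin{cases}
-K|x-\bar x|^2 & \text{if } |x-\bar x|<R,\\
\mu|x-\bar x|^2 & \text{if } |x-\bar x|\ge R.
\end{cases}
\]
\end{assumption}

\begin{assumption}\label{as:net}
The function $s$ is $C^1$ in $x$. For some $\alpha\in[\frac12,1]$ and $\sK_1,\sK_2,\sK_3>0$, and
all values of the arguments,
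\[
|s(t,\theta,x)-s(\bar t,\bar\theta,\bar x)|\le \sK_1(1+|\theta|+|\bar\theta|)|t-\bar t|^\alpha
+(1+t^\alpha+\bar t^{\,\alpha})\big(\sK_2|\theta-\bar\theta|+\sK_3|x-\bar x|\big).
\]
\end{assumption}

\begin{assumption}\label{as:score}
The error $\mathcal E_t=\nabla\log p_{T-t}(Z_t)-s(T-t,\hat\theta,Z_t)$ satisfies
$\E\int_0^\tau|\mathcal E_t|^2\,\rmd t<\eSN$.
\end{assumption}

\subsection{Assumption \ref{as:data} and Midpoint Convexity of the Potential}\label{sec:convex}

The results of this subsection are proved in Appendix~\ref{app:convex}. Set
\begin{equation}\label{eq:A}
M=K+\mu,\qquad n=\log4+\tfrac14MR^2>1,\qquad A=e\,n\,(M/\mu)^{n-1}.
\end{equation}
We first restate Assumption~\ref{as:data} in terms of values of $U$.

\begin{lem}\label{lem:mid}
Under Assumption~\ref{as:data}, for all $x,y\in\R^d$,
\[
U(x)+U(y)-2U\big(\tfrac{x+y}2\big)\ge\tfrac\mu4|x-y|^2-\tfrac M4\min\{|x-y|,R\}^2 .
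\]
\end{lem}

The next lemma is the core of the proof. An additive defect in midpoint convexity increases the
variance bound by a factor that does not depend on the dimension.

\begin{lem}\label{lem:var}
Let $\nu=e^{-V}\rmd x$ be a probability measure, with $V:\R^d\to\R$. Suppose that, for some $a>0$
and $c\ge0$,
\[
V(x)+V(y)-2V\big(\tfrac{x+y}2\big)\ge\tfrac a4|x-y|^2-c\qquad\text{for all }x,y\in\R^d.
\]
Then $\Cov(\nu)\preceq a^{-1}(c+\log4)I_d$. If $c=0$, then $\Cov(\nu)\preceq a^{-1}I_d$.
\end{lem}

To state the consequence for the score, define for $t>0$ and $a>0$
\begin{gather*}
N_t=1+\mu(e^{2t}-1),\qquad \mu_t=\frac{\mu}{\mu+(1-\mu)e^{-2t}}=\frac{N_t'}{2N_t},\qquad
a_t=\mu+\frac{m_t^2}{\sigma_t^2},\\
\omega(a)=\min\Big\{\frac na,\ \frac1{(a-M)_+}\Big\}-\frac1a>0 .
\end{gather*}

\begin{prop}\label{prop:score}
Let Assumption~\ref{as:data} hold, and put $\lambda_t=-\mu_t+\frac12|a_t'|\,\omega(a_t)$. Then
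\begin{equation}\label{eq:hess}
-\sigma_t^{-2}I_d\preceq\nabla^2\log p_t(x)\preceq\lambda_tI_d\qquad(t>0,\ x\in\R^d),
\end{equation}
and, for all $t\ge\epsilon$,
\begin{equation}\label{eq:int}
e^{2\int_\epsilon^t\lambda_r\,\rmd r}\le A\,e^{-2\int_\epsilon^t\mu_r\,\rmd r}=A\,N_\epsilon/N_t .
\end{equation}
\end{prop}

For a $\mu$-strongly convex potential, the classical upper bound in \eqref{eq:hess} is $-\mu_t$. The
failure of strong convexity therefore costs one factor $A$, whatever the time horizon.

\subsection{Main Results -- Dimension Dependence and Rate of Convergence}

The bounds of \cite{BS} are stated in terms of
\[
\beta_t=\beta_t^{\mathrm{OS},K,\mu}
=\mu_t-\frac{(K+\mu)\,e^{-2t}}{(\mu+(1-\mu)e^{-2t})^2}\le\mu_t .
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:opt}--\ref{as:score}, for all $\gamma,\epsilon\in(0,1)$ and $T>\epsilon$,
\begin{equation}\label{eq:main}
W_2(\Law(\YEM_J),\pD)\le C_1\sqrt\epsilon+C_2\,e^{-2\int_\epsilon^T\beta_t\,\rmd t-\epsilon}
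+C_3\sqrt{\eSN}+C_4(T,\epsilon)\,\gamma^{1/2},
\end{equation}
where
\[
C_1=\sqrt{2(\E|X_0|^2+d)},\qquad C_2=A\sqrt{\E|X_0|^2+d},\qquad C_3=A\sqrt{2/\min\{\mu,1\}},
\]
and $C_4(T,\epsilon)=O(\sqrt d)$ is given in Table~\ref{tab:const}. The bound remains true with $\mu_t$
in place of $\beta_t$. In particular, for any $\delta>0$, the distance is less than $\delta$ whenever
$\epsilon<\epsilon_\delta$, $T>T_\delta$, $\eSN<\varepsilon_{\mathrm{SN},\delta}$ and
$\gamma<\gamma_\delta$, with the thresholds of Table~\ref{tab:const}.
\end{thm}

\begin{thm}\label{thm:rate}
Under the same assumptions, Theorem~\ref{thm:main} holds with $\widetilde C_4(T,\epsilon)\gamma^\alpha$
in place of $C_4(T,\epsilon)\gamma^{1/2}$ and $\widetilde\gamma_\delta$ in place of $\gamma_\delta$. Here
$\widetilde C_4(T,\epsilon)=O(\sqrt d)$ and $\widetilde\gamma_\delta$ are given in Table~\ref{tab:const}.
\end{thm}

\begin{remark}
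As in \cite{BS}, orders in $d$ refer to $\E|X_0|^2=O(d)$ with all other parameters fixed. The
constants $C_1$, $C_4$ and $\widetilde C_4$ are at most those of \cite[Table 3]{BS}; see
Appendix~\ref{app:const}. The rate $\gamma^\alpha$ is stated in \cite[Theorem 21]{BS} with a constant
of order $d$, assuming in addition that $\nabla_xs$ is Lipschitz and $\E|\hat\theta|^4<\infty$.
Theorem~\ref{thm:rate} needs neither condition.
\end{remark}

\subsection{Examples Showing that Two Constants Must Be Corrected}\label{sec:examples}

For a fixed $\zeta\in(0,1)$, the values listed in \cite[Table 3]{BS} are
\[
C_1^{\mathrm{BS}}=2(\|X_0\|+\sqrt d),\qquad C_2^{\mathrm{BS}}=\sqrt2(\|X_0\|+\sqrt d),\qquad
C_3^{\mathrm{BS}}=\sqrt{2/\zeta}\;e^{(1+\zeta)\tau-2\int_\epsilon^T\beta_t\,\rmd t}.
\]
Both examples below have $d=1$. They are verified in Appendix~\ref{app:examples}.

\subsubsection{Smoothed uniform distribution}\label{ex:unif}

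Let $\pD$ be the convolution of $\mathcal N(0,1)$ with the uniform law on $[-\rho,\rho]$, and let $s$ be
the exact score. Assumption~\ref{as:data} holds with $K=0$, $\mu=\frac12$ and $R=4\rho$. For large
$\rho$, inequality \eqref{eq:main} fails with $C_1^{\mathrm{BS}}$ and $C_2^{\mathrm{BS}}$, whatever the
values of $C_3$ and $C_4$. Thus $C_2$ needs a factor that depends on $R$. In \cite[Remark 15]{BS}
this dependence is lost when $K+\mu$ is substituted for the weak convexity constant $L$.

\subsubsection{Gaussian distribution with a misestimated mean}\label{ex:gauss}

Let $\pD=\mathcal N(0,1)$, $s(t,\theta,x)=-x+\theta e^{-t}$ and $\hat\theta=1$. The sampler then targets
$\mathcal N(1,1)$, and $\eSN=\frac12$ is admissible for every $T$. Hence $C_3$ cannot tend to zero as
$T\to\infty$, whereas $C_3^{\mathrm{BS}}$ does. The listed value comes from applying the integral form
of Gr\"onwall's lemma with a coefficient that takes negative values.

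\section{Related Work and Comparison}

One line of work obtains Wasserstein bounds beyond log-concavity from the propagation of weak
convexity \cite{Conforti,CLP}, a theory developed further in \cite{CCE}. It includes Gentiloni Silveri
and Ocello \cite{GO} and the paper \cite{BS}, which takes its discretization estimates from
\cite{BZLAS}. More recently, Koike \cite{Koike} and Zhang, Pang and Wang \cite{ZPW} proved first-order
bounds with $\sqrt d$ dependence for weakly log-concave data. For such data, \cite{Koike} quotes
\cite[Lemma 5.9]{CLP}, and \cite{ZPW} builds on the score estimates of \cite{GO}. Those bounds measure
the score error along the discrete sampler, so their hypotheses differ from ours. They also depend
much better on the horizon: our $C_4$ and $\widetilde C_4$, like those of \cite{BS}, grow faster than
exponentially in $T$.

A second line of work expresses the Jacobian of the score as a conditional covariance. This is used
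for Lipschitz transport maps by Mikulincer and Shenfeld \cite{MS} and by Brigati and Pedrotti \cite{BP},
and for diffusion samplers by Arsenyan, Vardanyan and Dalalyan \cite{AVD} and by St\'ephanovitch
\cite{St}. We follow this approach. Taking the smaller of two covariance bounds and integrating it in
time is a device from \cite{MS}. Stability through an integrated one-sided Lipschitz constant is also
standard; see \cite{St,Koike}, and \cite{BB} for another simple framework.

The ingredients of Lemma~\ref{lem:var} are classical too. Its case $c=0$ is the Brascamp--Lieb
inequality for linear functions \cite{BL}. Bounding Laplace transforms by the Pr\'ekopa--Leindler
inequality goes back to Maurey \cite{Maurey} and to Bobkov and Ledoux \cite{BoL}. Gozlan and Sylvestre
\cite{GS} do so for general moduli of convexity, and \eqref{eq:laplace} below is a midpoint instance of
their estimate. What we add is the observation that this estimate, evaluated at one well-chosen
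point, gives a variance bound that suffices for the theorem of \cite{BS}.

We do not reprove the propagation theorem, but little is lost by avoiding it. Let
$\beta^{\mathrm{OS}}_t$ be the function $\beta_t$ with $K+\mu$ replaced by the constant $L$ that
\cite[Proposition 13]{BS} derives from $K,\mu,R$. This is the estimate that the propagation theorem
actually supplies. Appendix~\ref{app:const} shows that
\begin{equation}\label{eq:compare}
e^{2\int_\epsilon^t\lambda_r\,\rmd r}\le2\,e^{-2\int_\epsilon^t\beta_r^{\mathrm{OS}}\,\rmd r}
\qquad\text{for all }t\ge\epsilon .
\end{equation}
Our estimate can also be much smaller. The counterpart of $A$ for $\beta^{\mathrm{OS}}$ is $e^{L/\mu}$.
When $K=0$ this is at least $e^{\mu R^2/4}$, while $A=e(\log4+\mu R^2/4)$.

Theorem~\ref{thm:rate} uses the forward--backward decomposition of Lyons and Zheng \cite{LZ}, together
with F\"ollmer's entropy approach to time reversal \cite{Follmer}. The closest result we know is due
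to Pedrotti and Whalley \cite{PW}. They bound the bias of the unadjusted Langevin algorithm by
$O(\sqrt d\,\gamma)$ without second derivatives of the drift, using stationarity and a Poisson equation.

\appendix
\section*{Appendix}

\section{The Jacobian of the Score Function}\label{app:score}

Let $\nu_{t,x}$ be the conditional law of $X_0$ given $X_t=x$. By \eqref{eq:OU}, its density is
proportional to $e^{-V_{t,x}}$, where
\[
V_{t,x}(y)=U(y)+\frac{m_t^2}{2\sigma_t^2}|y|^2-\frac{m_t}{\sigma_t^2}\langle x,y\rangle,
\qquad
p_t(x)=\frac{e^{-|x|^2/(2\sigma_t^2)}}{(2\pi\sigma_t^2)^{d/2}}\int e^{-V_{t,x}(y)}\,\rmd y .
\]
The Gaussian factor in $y$ permits differentiation under the integral. Hence $p_t(x)$ is positive and
smooth for $t>0$, and
\begin{equation}\label{eq:cov}
\nabla^2\log p_t(x)=-\frac1{\sigma_t^2}I_d+\frac{m_t^2}{\sigma_t^4}\Cov(\nu_{t,x}).
\end{equation}

\section{Proofs for Assumption \ref{as:data} and Midpoint Convexity}\label{app:convex}

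We use the Pr\'ekopa--Leindler inequality in its midpoint form (see \cite{BL}). If
$f_0,f_1,f:\R^d\to[0,\infty)$ are measurable and $f_0(x)f_1(y)\le f(\frac{x+y}2)^2$ for all $x,y$, then
$\int f_0\int f_1\le(\int f)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Fix $z\in\R^d$ and a unit vector $u$. For $r\ge0$ let
\[
\psi(r)=U(z+\tfrac r2u)+U(z-\tfrac r2u)-\tfrac\mu4r^2+\tfrac M4\min\{r,R\}^2 .
\]
By the definition of a subgradient, the lower right Dini derivative of $\psi$ at $r>0$ is at least
\[
\tfrac12\big\langle h(z+\tfrac r2u)-h(z-\tfrac r2u),u\big\rangle-\tfrac r2\big(\mu-M\mathbf 1_{r<R}\big).
\]
This is nonnegative by Assumption~\ref{as:data}. Since $\psi$ is continuous, it is nondecreasing, and
so $\psi(r)\ge\psi(0)=2U(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\xi\sim\nu$, let $u$ be a unit vector, and let $\eta>0$. The hypothesis and the inequality
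$\eta r-ar^2/4\le\eta^2/a$ give
\[
e^{\eta\langle u,x\rangle-V(x)}\,e^{-\eta\langle u,y\rangle-V(y)}
\le e^{\eta^2/a+c}\,e^{-2V(\frac{x+y}2)} .
\]
By the Pr\'ekopa--Leindler inequality,
\begin{equation}\label{eq:laplace}
\E e^{\eta\langle u,\xi\rangle}\;\E e^{-\eta\langle u,\xi\rangle}\le e^{\eta^2/a+c}.
\end{equation}
In particular $v=\Var\langle u,\xi\rangle$ is finite. Add a constant to $\eta\langle u,\xi\rangle$ so that
the resulting variable $S$ satisfies $\E e^S=\E e^{-S}$. The left side of \eqref{eq:laplace} then equals
$(\E\cosh S)^2$, and $\E S^2\ge\eta^2v$. The function $z\mapsto\cosh\sqrt z$ is convex and increasing on
$[0,\infty)$, because its power series has nonnegative coefficients. Jensen's inequality therefore gives
\[
\cosh^2(\eta\sqrt v)\le e^{\eta^2/a+c}.
\]
Take $\eta=a\sqrt v$ and use $\cosh z\ge e^z/2$. This yields $2av-\log4\le av+c$, which is the first
claim. If $c=0$, then $1+\eta^2v\le e^{\eta^2/a}$, and letting $\eta\to0$ gives $v\le1/a$.
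\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
The function $V_{t,x}$ satisfies the inequality of Lemma~\ref{lem:mid} with $a_t$ in place of $\mu$ and
the same $M$. So Lemma~\ref{lem:var} applies to $\nu_{t,x}$ with $(a,c)=(a_t,MR^2/4)$. When $a_t>M$, it
also applies with $(a,c)=(a_t-M,0)$. Together these give
\[
0\preceq\Cov(\nu_{t,x})\preceq\big(a_t^{-1}+\omega(a_t)\big)I_d .
\]
Insert this in \eqref{eq:cov}. Since $-\sigma_t^{-2}+m_t^2\sigma_t^{-4}a_t^{-1}=-\mu_t$ and
$a_t'=-2m_t^2\sigma_t^{-4}$, we obtain \eqref{eq:hess}.

The function $a_t$ decreases from $\infty$ to $\mu$. Change variables to $a=a_r$ and split the integral
at $a^*=Mn/(n-1)>M$:
\begin{align*}
2\int_\epsilon^t(\lambda_r+\mu_r)\,\rmd r\le\int_\mu^\infty\omega(a)\,\rmd a
&\le\int_\mu^{a^*}\frac{n-1}a\,\rmd a+\int_{a^*}^\infty\Big(\frac1{a-M}-\frac1a\Big)\rmd a\\
&=(n-1)\log\frac M\mu+(n-1)\log\frac n{n-1}+\log n .
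\end{align*}
The middle term is at most $1$, so the sum is at most $\log A$. This proves \eqref{eq:int}.
\end{proof}

\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $X_0,Z_0,\bar B,\hat\theta$ independent. Drive \eqref{eq:Y}, \eqref{eq:Z} and \eqref{eq:EM} by the
same Brownian motion, with $Y_0=m_TX_0+\sigma_TZ_0$. By \eqref{eq:hess} and Assumption~\ref{as:net}, both
drifts are continuous, and Lipschitz in space uniformly on $[0,\tau]$. The two equations thus have
unique strong solutions, and $\Law(Y_\tau)=\Law(X_\epsilon)$. Therefore
\begin{equation}\label{eq:split}
W_2(\Law(\YEM_J),\pD)\le W_2(\pD,\Law(X_\epsilon))+\|Y_\tau-Z_\tau\|+\|Z_\tau-\YEM_J\|.
\end{equation}

\paragraph{Upper bound on $W_2(\pD,\Law(X_\epsilon))$.}
By \eqref{eq:OU}, the square of this distance is at most
$(1-m_\epsilon)^2\E|X_0|^2+\sigma_\epsilon^2d\le C_1^2\epsilon$.

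\paragraph{Upper bound on $\|Y_\tau-Z_\tau\|$.}
The noise cancels in $D=Y-Z$, so $D$ has $C^1$ paths. By \eqref{eq:hess},
$\langle D_t,D_t'\rangle\le(1+2\lambda_{T-t})|D_t|^2+2|D_t||\mathcal E_t|$. Hence, for almost every $t$,
\[
\frac{\rmd}{\rmd t}|D_t|\le(1+2\lambda_{T-t})|D_t|+2|\mathcal E_t| .
\]
(At a zero of $D$, the left side vanishes whenever it exists.) An integrating factor and
\eqref{eq:int} give
\[
|D_\tau|\le\Phi(T)|D_0|+2\int_0^\tau\Phi(T-t)|\mathcal E_t|\,\rmd t,
\qquad \Phi(t)=A\,e^{t-\epsilon}N_\epsilon/N_t .
\]
Since $1-\sigma_T\le m_T$, we have $\|D_0\|\le e^{-T}(\E|X_0|^2+d)^{1/2}$. Since $N_t'=2\mu e^{2t}$ and
$e^{-2t}N_t$ lies between $\mu$ and $1$,
\[
\int_\epsilon^\infty\Phi(t)^2\,\rmd t=\frac{A^2e^{-2\epsilon}N_\epsilon}{2\mu}
\le\frac{A^2}{2\min\{\mu,1\}} .
\]
The Cauchy--Schwarz inequality and Assumption~\ref{as:score} now yield
\begin{equation}\label{eq:cont}
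\|Y_\tau-Z_\tau\|\le C_2\,e^{-2\int_\epsilon^T\mu_t\,\rmd t-\epsilon}+C_3\sqrt{\eSN}.
\end{equation}

\paragraph{Upper bound on $\|Z_\tau-\YEM_J\|$.}
Let $\sK=\sK_1+\sK_2+\sK_3+|s(0,0,0)|$, and set
\begin{equation}\label{eq:lip}
\ell=1+2\sK_3(1+2T^\alpha),\quad H=2\sK_1(1+2\Theta),\quad g=1+2\sK(1+T^\alpha),\quad G=(g-1)(1+\Theta).
\end{equation}
By Assumption~\ref{as:net}, $b(t,\cdot)$ is $\ell$-Lipschitz, and every square-integrable $\xi$ satisfies
\[
\|b(t,\xi)-b(r,\xi)\|\le H|t-r|^\alpha,\qquad \|b(t,\xi)\|\le G+g\|\xi\| .
\]
For the second bound, compare $s$ with $s(0,0,0)$. By \eqref{eq:Z}, the function $\phi(t)=G+g\|Z_t\|$
satisfies $\phi(t)\le G+g\sqrt{d(1+2T)}+g\int_0^t\phi(r)\,\rmd r$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:F}
\max\big\{\|Z_t\|,\|b(t,Z_t)\|\big\}\le\phi(t)\le F:=e^{gT}\big(G+g\sqrt{d(1+2T)}\big).
\end{equation}
Write $\underline t=t_i$ for $t\in[t_i,t_{i+1})$. Subtracting \eqref{eq:EM} from \eqref{eq:Z},
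\[
Z_{t_j}-\YEM_j=Q_j+\gamma\sum_{i<j}\big(b(t_i,Z_{t_i})-b(t_i,\YEM_i)\big),\qquad
Q_j=\int_0^{t_j}\big(b(t,Z_t)-b(\underline t,Z_{\underline t})\big)\,\rmd t .
\]
The discrete Gr\"onwall lemma gives
\begin{equation}\label{eq:euler}
\|Z_\tau-\YEM_J\|\le e^{\ell\tau}\max_{j\le J}\|Q_j\| .
\end{equation}
By \eqref{eq:F}, $\|Z_t-Z_{\underline t}\|\le F\gamma+\sqrt{2d\gamma}$. As $\gamma<1$ and
$\alpha\ge\frac12$, it follows that $\|Q_j\|\le\tau(H+\ell F+\ell\sqrt{2d})\gamma^{1/2}$. The right side of
\eqref{eq:euler} is thus at most $C_4(T,\epsilon)\gamma^{1/2}$.

\paragraph{Final upper bound.}
Inserting the three estimates in \eqref{eq:split} proves \eqref{eq:main} with $\mu_t$, and hence with
$\beta_t\le\mu_t$. The first term of \eqref{eq:cont} equals $C_2e^{-\epsilon}N_\epsilon/N_T$, which is at
most $C_2\max\{\mu,\mu^{-1}\}e^{1-2T}$. The thresholds of Table~\ref{tab:const} therefore make each of the
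four terms less than $\delta/4$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Only the estimate of $Q_j$ changes. By \eqref{eq:euler}, it suffices to show that
\begin{equation}\label{eq:Q}
\|Q_j\|\le\tau H\gamma^\alpha+\gamma\ell\big(2\tau F+\sqrt{2d\tau}\big).
\end{equation}
The right side is affine in $\Theta$ with nonnegative coefficients. By conditioning on $\hat\theta$ and
Minkowski's inequality, we may thus assume that $\hat\theta$ is deterministic and $\Theta=|\hat\theta|$.

Let $\POU$ be the law of the stationary OU process on $[0,\tau]$, and let $\KL$ denote relative entropy.
We use Girsanov's theorem under finite entropy \cite{Follmer,Leonard}. If a continuous process $\xi$ has
$\KL(\Law(\xi)\,|\,\POU)<\infty$, then in its own filtration
\[
\rmd\xi_t=(-\xi_t+u_t)\,\rmd t+\sqrt2\,\rmd W_t,\qquad
\E\int_0^\tau|u_t|^2\,\rmd t\le4\KL(\Law(\xi)\,|\,\POU),
\]
for a Brownian motion $W$ and an adapted process $u$.

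Since $Z_0\sim\mathcal N(0,I_d)$ and $b$ has linear growth, the usual Girsanov formula and \eqref{eq:F} give
\[
\KL(\Law(Z)\,|\,\POU)=\tfrac14\,\E\int_0^\tau|b(t,Z_t)+Z_t|^2\,\rmd t\le\tau F^2 .
\]
The measure $\POU$ is invariant under time reversal, so $\bar Z_t=Z_{\tau-t}$ has the same relative entropy.
Hence $\bar Z$ is an It\^o process with diffusion coefficient $\sqrt2$, and its drift $\bar b=-\bar Z+u$
satisfies $\|\int_0^\tau|\bar b_t|\,\rmd t\|\le3\tau F$.

For $t\in[t_i,t_{i+1})$ put $f=b(t_i,\cdot)$ and $\Psi_t=(t_{i+1}-t)\nabla f(Z_t)$, where $\nabla f$ is the
Jacobian matrix. Let $q_i=\int_{t_i}^{t_{i+1}}(f(Z_t)-f(Z_{t_i}))\,\rmd t$. Suppose first that $f$ is smooth.
Apply It\^o's formula to $(t_{i+1}-t)f(Z_t)$ on $[t_i,t_{i+1}]$, once in each direction of time:
\begin{align*}
q_i&=\int_{t_i}^{t_{i+1}}\Psi_t\,\rmd Z_t+\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\Delta f(Z_t)\,\rmd t,\\
-q_i&=\int_{\tau-t_{i+1}}^{\tau-t_i}\Psi_{\tau-t}\,\rmd\bar Z_t
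+\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\Delta f(Z_t)\,\rmd t .
\end{align*}
Here $\Psi_{\tau-t}$ is a function of $(t,\bar Z_t)$, so it is adapted to the filtration of $\bar Z$. On
subtracting, the Laplacians cancel. The resulting identity involves only $f$ and $\nabla f$. It extends
to $C^1$ functions with bounded gradient by mollification and dominated convergence. Summing over $i<j$,
\[
2\sum_{i<j}q_i=\int_0^{t_j}\Psi_t\,\rmd Z_t-\int_{\tau-t_j}^\tau\Psi_{\tau-t}\,\rmd\bar Z_t .
\]
The matrix $\Psi_t$ has operator norm at most $\gamma\ell$ and Frobenius norm at most $\gamma\ell\sqrt d$.
By It\^o's isometry, the two integrals have norms at most $\gamma\ell(\tau F+\sqrt{2d\tau})$ and
$\gamma\ell(3\tau F+\sqrt{2d\tau})$. Finally, $\|Q_j-\sum_{i<j}q_i\|\le\tau H\gamma^\alpha$ by the H\"older
continuity of $b$ in time. This proves \eqref{eq:Q}. \qed

\section{Details of the Examples}\label{app:examples}

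In both examples, $\YEM_J\to Z_\tau$ in $L^2$ as $\gamma\to0$, by Appendix~\ref{app:main}.

\paragraph{Section~\ref{ex:unif}.}
Let $k(r,x)$ be the mean of $\mathcal N(x,1)$ conditioned on $[-r,r]$. Then
$(\log p_t)'(x)=-x+k(\rho e^{-t},x)$ for $t\ge0$. The derivative $\partial_xk$ is a variance, and $p_t$ is a
convolution of log-concave densities, so $0\le\partial_xk\le1$. Together with $|k(r,x)|\le r$, this gives
Assumption~\ref{as:data} with $K=0$, $\mu=\frac12$ and $R=4\rho$.

Let $f$ and $P$ be the density and distribution function of the conditioned law. Then
$\partial_rk=f(r)(r-k)-f(-r)(r+k)$. Since $P$ is log-concave, $P(y)\le e^{f(r)(y-r)}$ for $y\le r$, and so
$r-k=\int_{-r}^rP(y)\,\rmd y\le1/f(r)$. By reflection, $r+k\le1/f(-r)$. Hence $|\partial_rk|\le1$, and the
exact score satisfies Assumption~\ref{as:net} with $\alpha=1$. We take $\hat\theta=\theta^*=0$. Every
$\eSN>0$ is admissible.

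The drift is odd and $1$-Lipschitz in $x$, so $\|Z_\tau\|\le e^\tau\sqrt{1+2\tau}$ for every $\rho$. Suppose
that \eqref{eq:main} held with $C_1^{\mathrm{BS}}$ and $C_2^{\mathrm{BS}}$. Letting $\gamma,\eSN\to0$ would give
\[
\|X_0\|-e^\tau\sqrt{1+2\tau}\le W_2(\Law(Z_\tau),\pD)
\le(\|X_0\|+1)\Big(2\sqrt\epsilon+\sqrt2\,e^{-2\int_\epsilon^T\beta_t\,\rmd t-\epsilon}\Big).
\]
The function $\beta_t$ does not depend on $\rho$ and tends to $1$. Fix $\epsilon=1/16$ and $T$ so large that
the last bracket is less than $1$. As $\rho\to\infty$ we have $\|X_0\|\to\infty$, a contradiction. The same
argument excludes any function of $(K,\mu)$ in place of $\sqrt2$.

\paragraph{Section~\ref{ex:gauss}.}
The assumptions hold with $K=R=0$, $\mu=\alpha=1$, $\theta^*=0$, $\eAL=2$ and $\eSN=\frac12$. Here
$b(t,x)=-x+2e^{-(T-t)}$, so
\[
W_2(\Law(Z_\tau),\pD)\ge\E Z_\tau=e^{-\epsilon}(1-e^{-2\tau}).
\]
Also $\beta_t=1-e^{-2t}$, so $C_3^{\mathrm{BS}}\le\sqrt{2/\zeta}\,e^{1-(1-\zeta)\tau}$. If \eqref{eq:main} held
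with $C_3^{\mathrm{BS}}$, then letting $\gamma\to0$ and then $T\to\infty$ would give
$e^{-\epsilon}\le C_1\sqrt\epsilon$. This is false for small $\epsilon$.

\section{Table of Constants}\label{app:const}

\begin{table}[h]
\centering
\caption{Constants in Theorems~\ref{thm:main} and~\ref{thm:rate}. See \eqref{eq:lip} for $\ell$ and $H$, and
\eqref{eq:F} for $F=O(\sqrt d)$.}
\label{tab:const}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Constant & Expression\\
\midrule
$C_4(T,\epsilon)$ & $\tau e^{\ell\tau}\big(H+\ell F+\ell\sqrt{2d}\big)$\\
$\widetilde C_4(T,\epsilon)$ & $e^{\ell\tau}\big(\tau H+2\tau\ell F+\ell\sqrt{2d\tau}\big)$\\
$\epsilon_\delta$ & $(\delta/(4C_1))^2$\\
$T_\delta$ & $\frac12\log\big(4eC_2\max\{\mu,\mu^{-1}\}/\delta\big)$\\
$\varepsilon_{\mathrm{SN},\delta}$ & $(\delta/(4C_3))^2$\\
$\gamma_\delta$ & $(\delta/(4C_4(T,\epsilon)))^2$\\
$\widetilde\gamma_\delta$ & $(\delta/(4\widetilde C_4(T,\epsilon)))^{1/\alpha}$\\
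\bottomrule
\end{tabular}
\end{table}

The computations below serve only to compare constants.

\paragraph{Comparison with \cite[Table 3]{BS}.}
Clearly $C_1\le C_1^{\mathrm{BS}}$. Put $\kappa=\sK^2(1+T^{2\alpha})$ and
\[
E=e^{(4+8\kappa)T}\big(d(1+2T)+16\kappa T(1+\Theta^2)\big),\qquad
\Sigma=(2+32\kappa)E+64\kappa(1+\Theta^2).
\]
In the notation of \cite{BS}, $E=C_{\mathsf{EM},2}(T)$ and $\Sigma+2d=C_{\mathsf{EMose},2}$. Using
$H^2\le8\sK_1^2(1+4\Theta^2)$ and $\ell^2\le2+16\sK_3^2(1+4T^{2\alpha})$, and dropping nonnegative terms, the
listed constants satisfy
\begin{align*}
C_4^{\mathrm{BS}}&\ge\sqrt{\tau/\zeta}\;e^{(\ell+3\zeta/2)\tau}\,\Gamma,
&\Gamma&=H+\ell\sqrt{\Sigma+2d},\\
\widetilde C_4^{\mathrm{BS}}&\ge\sqrt{2\tau}\;e^{(\ell+3\zeta)\tau}\,\widetilde\Gamma,
&\widetilde\Gamma&=\big(H^2/(4\zeta)+\ell^2\Sigma/\zeta+2d\ell^2\big)^{1/2}.
\end{align*}
We have $g\le2+4\kappa$, $g^2\le2+16\kappa$, $G^2\le16\kappa(1+\Theta^2)$ and $e^{gT}\le1+g\sqrt T e^{gT}$. With
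the Cauchy--Schwarz inequality these give $F\le G+g\sqrt{2E}\le\frac32\sqrt\Sigma$, and then
\[
C_4\le2\tau e^{\ell\tau}\,\Gamma,\qquad
\widetilde C_4\le\sqrt{\tau(1+13\zeta\tau)}\;e^{\ell\tau}\,\widetilde\Gamma .
\]
Since $4y\le e^{3y}$ and $1+13y\le2e^{6y}$ for $y=\zeta\tau\ge0$, we conclude that $C_4\le C_4^{\mathrm{BS}}$ and
$\widetilde C_4\le\widetilde C_4^{\mathrm{BS}}$.

\paragraph{Proof of \eqref{eq:compare}.}
For $R>0$, the constant $L$ of \cite{BS} solves $2\sqrt L\tanh(R\sqrt L/2)=MR$. Put $c=MR^2/4$ and
$l=\max\{1,c\}<n$. Since $\tanh z\le\min\{z,1\}$, we have $L\ge Ml$. Also
$\beta^{\mathrm{OS}}_t=\mu_t-\frac12|a_t'|L/a_t^2$, and $\omega(a)>Ml/a^2$ exactly when
$Ml/(n-1)<a<Ml/(l-1)$. Integrating over this interval, split at $a^*$, gives
\[
2\int_\epsilon^t(\lambda_r+\beta_r^{\mathrm{OS}})\,\rmd r
\le\int_0^\infty\Big(\omega(a)-\frac{Ml}{a^2}\Big)_+\rmd a=n\log\frac nl-(n-l).
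\]
With $n=c+\log4$, the right side increases in $c$ on $[0,1]$ and decreases on $[1,\infty)$. Its value at
$c=1$ is $0.689\ldots<\log2$. \qed

\end{document}
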